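# A sharp dimensionality frontier for smooth neural dynamics in log-concave tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Trial-averaged neural activity is often low dimensional. Gao et al. explained this by bounding its participation ratio by a neural task complexity (NTC), derived for large, uniformly sampled rectangular tasks, with a prefactor that depends on the shape of the autocorrelation. What do task size and smoothness imply by themselves? We answer this for any log-concave distribution of conditions on a compact convex task space, assuming only a bound on the mean squared gradient of the firing rates. We prove an explicit bound on the participation ratio that holds at every task size and has the best possible leading constant. For a box it reads $C_K\prod_k(L_k/\lambda_k+2.41)$, with ranges $L_k$ and gradient length scales $\lambda_k$. We then show that a single inequality decides which PCA spectra can occur, up to boundary terms. For large tasks this determines the exact frontier between dimensionality, task complexity and the number of recorded neurons.

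## 1 Introduction

How many dimensions can a neural population explore during a given task? Without an answer, a small measured dimensionality could reflect either the circuit or the experiment. [Gao et al., 2017] considered $M$ neurons and $K$ task parameters, with ranges $L_k$ and correlation lengths $\lambda_k$, and bounded the participation ratio $D$ by

$$D\le\min\Big\{M,\ C\prod_{k=1}^K \frac{L_k}{\lambda_k}\Big\}.\tag{1}$$

Their derivation assumes uniform sampling and $L_k\gg\lambda_k$. The prefactor $C$ is computed from the shape of the autocorrelation, and equals $(2/\pi)^{K/2}$ for a Gaussian shape.

Later work has approached the question from other sides. [Stringer et al., 2019] showed that the $n$th PCA eigenvalue of a smooth code must decay faster than $n^{-1-2/K}$. This fixes an exponent, but gives no sharp limit on dimensionality. [De and Chaudhuri, 2023] computed dimensionality for families of tuning curves, and [Zhao et al., 2026] did so for random networks. Several questions about (1) remain. Which prefactor is valid for every shape? What replaces the product when a task is short, irregularly shaped or unevenly sampled? What does smoothness imply about the rest of the spectrum?

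We answer these questions for log-concave sampling, with smoothness measured by the mean squared gradient. There are two main results. The first is a finite-size bound on $D$ with the optimal leading constant. Its correction is governed by one absolute constant, which does not depend on $K$, on the shape of the task space or on the sampling density. The second is a bound on the whole PCA spectrum with a converse that matches it to leading order. It replaces the minimum in (1) by a curve that is attained in the limit of large tasks.

We first fix the setting and state these results. We then show how to tighten (1) when the autocorrelation is known. The Methods list the published results we use, and the proofs are in the Supplementary Materials.

## 2 Tasks, smoothness and dimensionality

A task is a compactly supported probability measure $\mu$ on $\mathbb R^K$, and $\mathbb E$ denotes the average over it. The firing rates form a $C^1$ map $x:\mathbb R^K\to\mathbb R^M$ with $\mathbb E|x|^2>0$. Usually $x$ is centered, meaning $\mathbb Ex=0$, but our upper bounds do not need this.

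Let $p_1\ge\dots\ge p_M$ be the eigenvalues of $\mathbb E\,xx^T$, normalized to sum to 1, and set $p_n=0$ for $n>M$. The participation ratio and the entropy dimension are

$$D=\Big(\sum_\alpha p_\alpha^2\Big)^{-1}\ \le\ D_{\rm ent}=\exp\Big(-\sum_\alpha p_\alpha\log p_\alpha\Big)\ \le\ M.$$

We define correlation lengths by $\lambda_k^2=2\,\mathbb E|x|^2/\mathbb E|\partial_kx|^2$. For the Gaussian autocorrelation $\exp(-\sum_k u_k^2/\lambda_k^2)$, these are the lengths in (1). If each parameter is measured in units of its correlation length, then

$$\mathbb E|\nabla x|^2\le 2K\,\mathbb E|x|^2,\qquad\text{where } |\nabla x|^2=\sum_k|\partial_kx|^2.\tag{S}$$

Condition (S) is our only quantitative assumption on $x$. The activity need not be stationary, and its correlations need not factorize.

The measure $\mu$ is *log-concave* if it has a density $e^{-V}$ on some affine subspace, with $V$ convex and possibly infinite. Examples are point masses, uniform sampling of a convex set, and truncated Gaussian or exponential weights. Uniform sampling of reach directions on a sphere also qualifies, since its density in polar coordinates is proportional to $\sin\theta$.

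## 3 Neural task complexity at finite size

Volume alone cannot bound dimensionality. If $K\ge2$ and the activity barely depends on one parameter, the product in (1) is nearly zero, whereas $D\ge1$. The faces and edges of the task space must be counted as well.

Let $\mathbb B$ be the unit ball of $\mathbb R^K$, and let $\omega_j$ be the volume of the unit ball of $\mathbb R^j$. The intrinsic volumes $V_j$ of a compact convex set $\Omega$ are defined by Steiner's formula, and we combine them into a scaled Wills functional [Hadwiger, 1975]:

$$\operatorname{Vol}(\Omega+r\mathbb B)=\sum_{j=0}^K\omega_jr^jV_{K-j}(\Omega),\qquad W_a(\Omega)=\sum_{j=0}^Ka^jV_{K-j}(\Omega).\tag{2}$$

Here $V_K$ is the volume, $V_{K-1}$ is half the surface area, and $V_0=1$.

**Theorem 1.** *Let $\mu$ be a mixture of $P\ge1$ log-concave measures supported in compact convex sets $\Omega_1,\dots,\Omega_P$, and let $x$ satisfy (S). Put*

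$$a=\frac{e\sqrt\pi}{2}<2.41,\qquad C_K=\frac{K+4}{2(K+2)\,\Gamma(1+K/2)}\Big(\frac{K+4}{2\pi}\Big)^{K/2}.$$

*Then*

$$D\le\min\Big\{M,\ C_K\sum_iW_a(\Omega_i)\Big\},\qquad D_{\rm ent}\le\min\Big\{M,\ \Big(\frac e\pi\Big)^{K/2}\sum_iW_a(\Omega_i)\Big\}.\tag{3}$$

*For every $K$, neither prefactor can be lowered, even if $a$ is increased, $x$ is centered and $\mu$ is uniform on a cube.*

In the original units, every log-concave sampling of a box therefore obeys

$$D\le\min\Big\{M,\ C_K\prod_{k=1}^K\Big(\frac{L_k}{\lambda_k}+2.41\Big)\Big\}.\tag{4}$$

Mixtures cover tasks with both discrete and continuous parameters, such as reaches to eight targets. The optimal prefactor compares with the Gaussian one as follows.

| $K$ | 1 | 2 | 3 |
|---|---|---|---|
| $C_K$ | 0.839 | 0.716 | 0.619 |
| $(2/\pi)^{K/2}$ | 0.798 | 0.637 | 0.508 |

Assuming a Gaussian shape thus costs little when $K$ is small. For large $K$, the ratio of the two prefactors grows like $K^{-1/2}(e/2)^{K/2}$.

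## 4 A frontier for the entire spectrum

The participation ratio can hide much of the variance. A spectrum with $p_1=1/2$ has $D\le4$, however widely the other half is spread. We therefore seek a measure that captures everything (S) implies.

Every spectrum is a mixture of flat spectra, in which the flat spectrum of rank $n$ has weight $w_n=n(p_n-p_{n+1})$. We take the power mean of these ranks:

$$D_*=\Big(\sum_nw_n\,n^{2/K}\Big)^{K/2}.$$

Define

$$\kappa_K=\frac{1}{\Gamma(1+K/2)}\Big(\frac{K+2}{2\pi}\Big)^{K/2},\qquad \mathcal N_0=\kappa_K\operatorname{Vol}(\Omega),\qquad \mathcal N=\kappa_K\operatorname{Vol}\big(\Omega+8\sqrt K\,\mathbb B\big).$$

**Theorem 2.** *Let $\Omega\subset\mathbb R^K$ be compact and convex.*

*(a) If $\mu$ is log-concave and supported in $\Omega$, and $x$ satisfies (S), then*

$$D_*\le\min\{M,\mathcal N\}.\tag{5}$$

*(b) Let $\Omega$ have nonempty interior and let $\mu$ be uniform on it. Every spectrum of rank at most $M$ with $D_*<\mathcal N_0$ arises from a smooth $x$ satisfying (S). This $x$ can be taken centered if*

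$$\sum_n(p_n-p_{n+1})(n+1)^{1+2/K}<\mathcal N_0^{2/K}.\tag{6}$$

By the *large-task limit* we mean dilating a fixed convex body without bound. In this limit $\mathcal N/\mathcal N_0\to1$, and the shift from $n$ to $n+1$ in (6) is negligible. So to leading order, (5) and the rank are the only constraints on the spectrum. This yields the frontier for other measures of dimensionality.

**Corollary 3.** *Assume the hypotheses of Theorem 2(a), and put $M'=\min\{M,(\frac{K+4}{K+2})^{K/2}\mathcal N\}$. Then*

$$D\le\frac{M'}{1+\frac{K(K+4)}4\big(1-(\mathcal N/M')^{2/K}\big)_+^2}.\tag{7}$$

*The fraction of variance outside the top $d\ge1$ principal components satisfies*

$$\sum_{\alpha>d}p_\alpha\le\frac K{K+2}\Big(\frac{2\mathcal N}{(K+2)d}\Big)^{2/K}.\tag{8}$$

*In the large-task limit, centered activity under uniform sampling attains (7) up to a factor $1+o(1)$ whenever $M/\mathcal N$ converges in $(0,\infty]$. It likewise attains (8), given enough neurons, whenever $d/\mathcal N$ has a finite limit of at least $2/(K+2)$.*

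For $K=2$, the limiting frontier equals $M$ up to $M=\mathcal N$. It then follows $M/(1+3(1-\mathcal N/M)^2)$ up to $M=3\mathcal N/2$, and stays at $9\mathcal N/8$ beyond that point. In particular, the corner of a bound of the form (1) cannot be reached.

## 5 Beyond smoothness: using a known autocorrelation

The bound (1) uses the whole autocorrelation, so for a particular dataset it can be smaller than (4). An elementary argument shows that the same information gives a tighter bound.

Let $\mu$ have any density $\varrho$ on any bounded measurable set $\Omega$. Put $\psi=x\sqrt{\varrho/\mathbb E|x|^2}$, extended by zero. Let $f(u)=\int\langle\psi(t+u),\psi(t)\rangle\,dt$, with Fourier transform $\hat f(\xi)=\int f(u)e^{-i\xi\cdot u}du$. The quantity $\mathrm{NTC}_f=\operatorname{Vol}(\Omega)/\int f^2$ is the finite-size form of the NTC in Eq. (16) of [Gao et al., 2017].

**Proposition 4.** *For every $\theta\ge0$,*

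$$\frac1D\ge2\theta-M\theta^2+\frac{\operatorname{Vol}(\Omega)}{(2\pi)^K}\int\Big(\frac{\hat f(\xi)}{\operatorname{Vol}(\Omega)}-\theta\Big)_+^2d\xi.\tag{9}$$

*The choice $\theta=0$ gives $D\le\mathrm{NTC}_f$, and $\theta=1/M$ implies $D\le M$. Every sufficiently small $\theta>0$ gives a bound strictly below $\mathrm{NTC}_f$.*

For example, let $K=2$, let $f\to e^{-|u|^2}$ in $L^2$, and let $M/\mathrm{NTC}_f\to m\ge1/2$. Then

$$\limsup\frac D{\mathrm{NTC}_f}\le\frac1{1+e^{2-4m}}.\tag{10}$$

At $m=1$ this is $0.88$, where (1) gives 1.

## 6 Discussion

### 6.1 Why the bounds hold

Principal components are orthonormal functions of the task parameters, and (S) limits their average squared gradient. We must therefore count slowly varying orthonormal functions. Blurring a log-concave task with a Gaussian only makes room for more of them, and it turns the problem into one about a Schrödinger operator. We show that the phase-space volume of this operator is bounded by the Wills functional of the support, whatever the sampling density.

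### 6.2 Relation to spectral geometry

For one uniformly sampled domain, the leading constants can be read off from Weyl's law. [Frank and Larson, 2024] prove two-term estimates for Neumann eigenvalue sums that are uniform over convex domains. Those estimates concern the uniform measure, and their error constant depends on dimension in an unspecified way. To our knowledge, explicit bounds with the sharp leading constant for all log-concave measures are new.

The blurring step is due to [Klartag and Putterman, 2021], building on [Kim and Milman, 2012]. Comparing spectra through contractions is due to [Milman, 2018]. Our Fourier arguments follow [Berezin, 1972] and [Li and Yau, 1983], and Theorem 2(b) is an application of [Kröger, 1992]. The parabolic optimizer behind (7) is familiar from [Epanechnikov, 1969] and from the uncertainty relations of [Bastiaans, 1983]. The main new step is parts (ii) and (iii) of Lemma 5.

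### 6.3 Limits of the theory

Some assumption on sampling is necessary, since (S) alone gives no bound independent of $M$ (Sec. V.IV). The finite-size constants have the right order, but we have not determined their best values. The constant $2.41$ cannot be replaced by anything below $1.07$ for all $K$, and the radius in $\mathcal N$ must grow like $\sqrt K$.

These corrections matter for small tasks. With the lengths reported for monkey H in [Gao et al., 2017], (4) gives about 30, while the Gaussian large-task formula gives 10.5. Finally, our results concern dimensionality. They do not address the recovery of distances from subsampled neurons, studied in that paper and in [Lahiri et al., 2016].

## 7 Methods

We use Steiner's formula, the Brunn–Minkowski inequality [Schneider, 2014], and the following results. Throughout, $\gamma_s$ is the centered Gaussian measure with covariance $sI$.

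### 7.1 Gaussian blurring

If $\mu$ is log-concave, then so is $\mu*\gamma_s$ [Prékopa, 1973]. Moreover, some 1-Lipschitz map $T:\mathbb R^K\to\mathbb R^K$ pushes $\mu*\gamma_s$ forward to $\mu$ [Klartag and Putterman, 2021, Theorem 1.2, rescaled].

### 7.2 Schrödinger operators

Let $H=-\Delta+U$ on $L^2(\mathbb R^K)$, with $U$ smooth and tending to $+\infty$ at infinity. The sharp Lieb–Thirring inequality of [Laptev and Weidl, 2000] gives

$$\operatorname{Tr}(\Lambda-H)_+^2\le\frac{2}{(4\pi)^{K/2}\,\Gamma(3+K/2)}\int(\Lambda-U)_+^{2+K/2}.\tag{11}$$

The Feynman–Kac formula and Jensen's inequality give [Simon, 2005]

$$e^{-\tau H}(y,y)\le(4\pi\tau)^{-K/2}\int e^{-\tau U(y+v)}\,d\Pi_\tau(v).\tag{12}$$

Here the probability measure $\Pi_\tau$ is the law of a Brownian bridge at a uniformly random time. Integrating over $y$ gives $\operatorname{Tr}e^{-\tau H}\le(4\pi\tau)^{-K/2}\int e^{-\tau U}$.

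### 7.3 Neumann eigenvalues

The Neumann eigenvalues $0=\nu_1\le\nu_2\le\cdots$ of a convex body $\Omega$ satisfy [Kröger, 1992; Laptev, 1997]

$$\sum_{\alpha\le n}\nu_\alpha\le\frac K{K+2}\,\frac{4\pi^2\,n^{1+2/K}}{(\omega_K\operatorname{Vol}\Omega)^{2/K}}=2K\,\frac{n^{1+2/K}}{\mathcal N_0^{2/K}}.\tag{13}$$

# Supplementary Materials

## I Introduction

Sec. II replaces a task by a Schrödinger operator. Sec. III deduces the bounds in Theorem 1, and Sec. IV proves Theorem 2(a). Sec. V proves Theorem 2(b), Corollary 3 and the claims of optimality. Sec. VI treats a known autocorrelation.

## II From a log-concave task to a Schrödinger operator

### II.I Smoothness limits the energies of the principal components

For each $p_\alpha>0$, let $v_\alpha$ be the corresponding unit eigenvector of $\mathbb E\,xx^T$. The functions $u_\alpha=\langle v_\alpha,x\rangle/\sqrt{p_\alpha\mathbb E|x|^2}$ are orthonormal in $L^2(\mu)$. Call $E_\alpha=\mathbb E|\nabla u_\alpha|^2$ their energies. Since $|\nabla x|^2\ge\sum_\alpha|\nabla\langle v_\alpha,x\rangle|^2$, condition (S) gives

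$$\sum_\alpha p_\alpha E_\alpha\le2K.\tag{14}$$

Sums involving $E_\alpha$ always run over indices with $p_\alpha>0$.

### II.II The Wills functional bounds the phase-space volume

**Lemma 5.** *Let $\mu$ be log-concave and supported in a compact convex set $\Omega$. Let $\beta>0$ and $a=e\sqrt{\pi\beta}$. There is a smooth function $U$ such that, with $H=-\Delta+U$:*

*(i) $\beta U(y)\ge\operatorname{dist}(y,\Omega)^2/\beta-K$.*

*(ii) $\int e^{-\beta U}\le W_a(\Omega)$.*

*(iii) $\int(e^{-\beta U}-1)_+\le W_a(\Omega)-\operatorname{Vol}(\Omega)$.*

*(iv) There is a linear map $\iota$ from $C^1(\mathbb R^K)$ to the form domain of $H$ with $\|\iota u\|_2^2=\mathbb Eu^2$ and $\langle\iota u,H\iota u\rangle\le\mathbb E|\nabla u|^2$.*

*Proof.* Put $s=\beta/2$ and let $e^{-V}$ be the density of $\mu*\gamma_s$. Define

$$U=\tfrac14|\nabla V|^2-\tfrac12\Delta V,\qquad z=s\nabla V,\qquad\text{so that}\quad\beta U=\frac{|z|^2}\beta-\operatorname{div}z.\tag{15}$$

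Let $X\sim\mu$, and let $Y-X\sim\gamma_s$ be independent of $X$. Differentiating the convolution gives

$$z(y)=y-\mathbb E[X\mid Y=y],\qquad \nabla z(y)=I-s^{-1}\operatorname{Cov}(X\mid Y=y).$$

The conditional mean lies in $\Omega$, and $V$ is convex by Sec. 7.1. Hence $|z(y)|\ge\operatorname{dist}(y,\Omega)$ and $0\preceq\nabla z\preceq I$. This proves (i).

Next apply $e^h\le1+(e-1)h$, valid on $[0,1]$, to each eigenvalue of $\nabla z$. With $J=\det(I+(e-1)\nabla z)\ge1$, Eq. (15) gives

$$e^{-\beta U}\le e^{-|z|^2/\beta}J,\qquad(e^{-\beta U}-1)_+\le e^{-|z|^2/\beta}(J-1).\tag{16}$$

Fix $R>0$ and consider the open set $O_R=\{|z|<R\}\subset\Omega+R\mathbb B$. We claim that

$$\operatorname{Vol}(\Omega+R\mathbb B)+\int_{O_R}(J-1)\le\operatorname{Vol}(\Omega+eR\,\mathbb B).\tag{17}$$

The function $F=sV$ is convex and bounded below, and its gradient $z$ is 1-Lipschitz. Let $F_R(y)=\inf_w\{F(w)+R|y-w|\}$. This function is convex and $R$-Lipschitz, and it equals $F$ on $O_R$. Its convex conjugate equals $F^*$ on $R\mathbb B$ and $+\infty$ elsewhere, so it is 1-strongly convex. Hence $\nabla F_R$ is 1-Lipschitz.

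The map $\Phi(y)=y+(e-1)\nabla F_R(y)$ is therefore Lipschitz, and it is injective because $\nabla F_R$ is monotone. Its Jacobian is at least 1 almost everywhere, and equals $J$ on $O_R$. It moves points by at most $(e-1)R$, so it maps $\Omega+R\mathbb B$ into $\Omega+eR\,\mathbb B$. The area formula gives (17).

Since $\Omega+R\mathbb B$ contains both $O_R$ and $\Omega$, Eq. (17) implies

$$\int_{O_R}J\le\operatorname{Vol}(\Omega+eR\,\mathbb B),\qquad\int_{O_R}(J-1)\le\operatorname{Vol}(\Omega+eR\,\mathbb B)-\operatorname{Vol}(\Omega).$$

Average both inequalities over a random $R$ with $\Pr(R>r)=e^{-r^2/\beta}$. The left sides become the integrals of the upper bounds in (16). The mean of $\omega_j(eR)^j$ is $\omega_je^j\beta^{j/2}\Gamma(1+j/2)=a^j$. By (2), the mean of $\operatorname{Vol}(\Omega+eR\,\mathbb B)$ is thus $W_a(\Omega)$. This proves (ii) and (iii).

For (iv), take $T$ from Sec. 7.1 and set $\iota u=(u\circ T)e^{-V/2}$. Then $\|\iota u\|_2^2=\mathbb Eu^2$. Since $T$ is continuous and $\mu*\gamma_s$ has full support, $T$ takes values in $\Omega$. So $u\circ T$ is bounded and Lipschitz. As $e^{-V}$ has Gaussian decay and $\nabla V$ grows at most linearly, $\iota u$ lies in the form domain. Integration by parts gives

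$$\langle\iota u,H\iota u\rangle=\int|\nabla(u\circ T)|^2e^{-V}\le\int(|\nabla u|^2\circ T)\,e^{-V}=\mathbb E|\nabla u|^2.\qquad\square$$

The functions $\iota u_\alpha$ are orthonormal. For every convex, nonincreasing $G\ge0$, Jensen's inequality for the spectral measures of $H$ therefore gives

$$\sum_\alpha G(E_\alpha)\le\sum_\alpha\langle\iota u_\alpha,G(H)\,\iota u_\alpha\rangle\le\operatorname{Tr}G(H).\tag{18}$$

For a mixture $\mu=\sum_ic_i\mu_i$, apply the lemma to each $\mu_i$. Then (18) holds with $H=\bigoplus_iH_i$ and $\iota u=(\sqrt{c_i}\,\iota_iu)_i$.

## III Upper bounds on the participation ratio and the entropy dimension

Take $\beta=1/4$, so that $a=e\sqrt\pi/2$, and write $W=\sum_iW_a(\Omega_i)$. Put $\Lambda=2(K+4)$. Since $(2+K/2)/\Lambda=1/4$, we have

$$(\Lambda-U)_+^{2+K/2}\le\Lambda^{2+K/2}e^{-U/4}.$$

Equations (18) and (11), together with Lemma 5(ii), give

$$\sum_\alpha(\Lambda-E_\alpha)_+^2\le\frac{2\Lambda^{2+K/2}}{(4\pi)^{K/2}\,\Gamma(3+K/2)}\,W=64\,C_KW.$$

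By (14) and the Cauchy–Schwarz inequality,

$$8=\Lambda-2K\le\sum_\alpha p_\alpha(\Lambda-E_\alpha)_+\le D^{-1/2}(64\,C_KW)^{1/2}.$$

Thus $D\le C_KW$.

For the entropy, Gibbs' inequality gives $\log D_{\rm ent}\le\frac14\sum_\alpha p_\alpha E_\alpha+\log\sum_\alpha e^{-E_\alpha/4}$. The first term is at most $K/2$. By (18), (12) and Lemma 5(ii), the last sum is at most $\pi^{-K/2}W$. This proves (3). $\square$

## IV An upper bound on the entire spectrum

### IV.I Sums of energies

We now need (18) with $G(E)=(\Lambda-E)_+$. The analogue of (11) for this function, with the semiclassical constant, is false in general. We instead treat the bulk by a Fourier argument and control the remainder by Lemma 5(iii). Put

$$\ell_K=\frac1{(2\pi)^K}\int(1-|\xi|^2)_+\,d\xi=\frac{2\omega_K}{(K+2)(2\pi)^K}.$$

**Lemma 6.** *If $\mu$ is log-concave and supported in a compact convex set $\Omega$, then for all $\Lambda>0$,*

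$$\sum_\alpha(\Lambda-E_\alpha)_+\le\ell_K\,\Lambda\operatorname{Vol}\big(\sqrt\Lambda\,\Omega+11K\,\mathbb B\big).$$

*Proof.* The proof uses only the orthonormality of the $u_\alpha$, so we may rescale the task and assume $\Lambda=1$. Apply Lemma 5 with $\beta=K$. Let $\phi_i$ be the real orthonormal eigenfunctions of $H$ with eigenvalues $\Lambda_i<1$, and let $\rho=\sum_i\phi_i^2$. By (18), it suffices to bound $\sum_i(1-\Lambda_i)$.

*Localization.* Let $\vartheta(y)=\min\{\pi/2,(\operatorname{dist}(y,\Omega)-\sqrt3K)_+\}$ and $\chi=\cos\vartheta$. The IMS localization identity reads

$$|\nabla(\phi\cos\vartheta)|^2+|\nabla(\phi\sin\vartheta)|^2=|\nabla\phi|^2+|\nabla\vartheta|^2\phi^2.$$

It gives

$$1-\Lambda_i\le\int\big((\chi\phi_i)^2-|\nabla(\chi\phi_i)|^2\big)+\int\big(\sin^2\vartheta+|\nabla\vartheta|^2-U\big)\phi_i^2.$$

Where $\operatorname{dist}(y,\Omega)>\sqrt3K$, Lemma 5(i) gives $U\ge2$, so the last bracket is at most zero. At almost every other point the bracket equals $-U$. It is therefore at most $U_-=\max\{-U,0\}$.

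*The bulk.* Bessel's inequality gives $\sum_i|\widehat{\chi\phi_i}(\xi)|^2\le\int\chi^2$ for every $\xi$. Using Plancherel's theorem and $\sqrt3+\pi/2<3.31$, we obtain

$$\sum_i(1-\Lambda_i)\le\ell_K\operatorname{Vol}(\Omega+3.31K\,\mathbb B)+\int\rho\,U_-.\tag{19}$$

*The remainder.* Put $\tau=K/2$. Since each $\Lambda_i<1$, we have $\rho(y)\le e^\tau e^{-\tau H}(y,y)$. For every shift $v$, expanding the exponential and applying Hölder's inequality to each term shows that

$$\int U_-(y)\,e^{\tau U_-(y+v)}\,dy\le\int U_-e^{\tau U_-}.$$

Combine this with (12), and use $he^h\le(e^{2h}-1)/2$ for $h\ge0$. We get

$$\int\rho\,U_-\le\Big(\frac e{2\pi K}\Big)^{K/2}\frac1K\int(e^{-KU}-1)_+.$$

By Stirling's bound, the prefactor divided by $\ell_K$ is

$$\frac{K+2}{2K}\Big(\frac{2e}K\Big)^{K/2}\Gamma(1+K/2)\le\frac32\sqrt{\pi K}\,e^{1/6}\le3.15\sqrt K.$$

An inscribed cube shows that $\omega_j\ge(2/\sqrt j)^j$. For $1\le j\le K$ it follows that $\omega_jK^{j/2}\ge2^j\sqrt{K/j}\ge2\sqrt K$. Since $1.575\,e\sqrt\pi<7.6$, Lemma 5(iii) now yields

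$$\frac1{\ell_K}\int\rho\,U_-\le3.15\sqrt K\sum_{j=1}^K(e\sqrt{\pi K})^jV_{K-j}(\Omega)\le\sum_{j=1}^K\omega_j(7.6K)^jV_{K-j}(\Omega).$$

Insert this into (19). The lemma follows from (2), because $3.31^j+7.6^j\le11^j$ for $j\ge1$. $\square$

### IV.II From energies to the spectrum

The function $g(k)=\operatorname{Vol}(k\Omega+11K\mathbb B)^{1/K}$ is positive and nondecreasing on $[0,\infty)$. It is concave by Brunn–Minkowski. Its tangent at $k_0=\sqrt{2K}$ gives $g(k)\le g(k_0)(1-c+ck/k_0)$ for some $c\in[0,1]$. By convexity of the square, there are $A,B\ge0$ such that

$$g(\sqrt\Lambda)^2\le A+B\Lambda\quad\text{for all }\Lambda\ge0,\qquad A+2KB=g(k_0)^2.$$

We claim that for every $\zeta\ge0$ and every $n$ with $p_n>0$,

$$\sum_{\alpha\le n}(A+BE_\alpha)\ge n\zeta-\ell_K\zeta^{1+K/2}.\tag{20}$$

This is immediate if $\zeta\le A$. Otherwise assume $B>0$, since the case $B=0$ follows by increasing $B$ and taking a limit. Lemma 6 with $\Lambda=(\zeta-A)/B$ gives

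$$B\sum_{\alpha\le n}E_\alpha\ge n(\zeta-A)-\ell_K(\zeta-A)\zeta^{K/2},$$

which implies (20).

The maximum over $\zeta$ of the right side of (20) is $2K\kappa_K^{-2/K}n^{1+2/K}$. Multiply by $p_n-p_{n+1}$, sum over $n$, and use (14):

$$2K\Big(\frac{D_*}{\kappa_K}\Big)^{2/K}\le\sum_\alpha p_\alpha(A+BE_\alpha)\le g(k_0)^2=2K\operatorname{Vol}\Big(\Omega+\tfrac{11}{\sqrt2}\sqrt K\,\mathbb B\Big)^{2/K}.$$

Since $11/\sqrt2<8$, we have $D_*\le\mathcal N$. Also $D_*\le M$, because $D_*$ is a mean of ranks that are at most $M$. This proves Theorem 2(a). $\square$

## V Attaining the frontier

### V.I Realizing a prescribed spectrum

Let $\varphi_\alpha$ be the Neumann eigenfunctions of $\Omega$, orthonormal for the uniform measure, with $\varphi_1=1$. Let neuron $\alpha$ have rate $\sqrt{p_\alpha}\,\varphi_\alpha$. This activity has spectrum $p$ and $\mathbb E|x|^2=1$. By (13),

$$\mathbb E|\nabla x|^2=\sum_n(p_n-p_{n+1})\sum_{\alpha\le n}\nu_\alpha\le2K(D_*/\mathcal N_0)^{2/K}<2K.$$

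Using $\varphi_{\alpha+1}$ instead makes $x$ centered. Then (13), applied with $n+1$, gives the same conclusion under (6).

Finally, $C^\infty(\mathbb R^K)$ is dense in $H^1(\Omega)$. Approximate the finitely many eigenfunctions used, subtract their means in the centered case, and orthonormalize them. The spectrum is unchanged and the strict inequality persists. This proves Theorem 2(b). $\square$

### V.II The frontier for the participation ratio and the unexplained variance

The function $q(u)=p_{\lceil u\rceil}$ is a probability density on $[0,M]$. Summation by parts and (5) give

$$\int q^2=\frac1D,\qquad\int u^{2/K}q=\frac K{K+2}D_*^{2/K}\le\frac K{K+2}\mathcal N^{2/K}.\tag{21}$$

If $M\le\mathcal N$, then (7) says $D\le M$, and we let $q_*$ be the uniform density on $[0,M]$. Otherwise put $\eta=1-(\mathcal N/M')^{2/K}$, which lies in $(0,\frac2{K+4}]$, and define

$$\tilde q(u)=\frac1{M'}\Big[1+\frac{(K+4)\eta}4\Big(K-(K+2)(u/M')^{2/K}\Big)\Big].$$

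This function is decreasing, and it is nonnegative on $[0,M']$. If $M'<M$, it vanishes at $M'$. Let $q_*$ be its positive part on $[0,M]$.

Under the uniform law on $[0,M']$, the variable $K-(K+2)(u/M')^{2/K}$ has mean 0 and variance $4K/(K+4)$. Hence

$$\int q_*=1,\qquad\int u^{2/K}q_*=\frac K{K+2}\mathcal N^{2/K},\qquad\int q_*^2=\frac1{M'}\Big(1+\frac{K(K+4)}4\eta^2\Big).$$

Since $\tilde q$ is a decreasing affine function of $u^{2/K}$, Eq. (21) gives

$$\int qq_*\ge\int q\tilde q\ge\int q_*\tilde q=\int q_*^2.$$

By Cauchy–Schwarz, $\int q^2\ge\int q_*^2$, which is (7).

For (8), the maximum of $(1-v)v^{2/K}$ on $[0,1]$ occurs at $v=2/(K+2)$. Therefore

$$\sum_{\alpha>d}p_\alpha=\sum_nw_n\Big(1-\frac dn\Big)_+\le\frac K{K+2}\Big(\frac2{K+2}\Big)^{2/K}\sum_nw_n\Big(\frac nd\Big)^{2/K}.$$

The last sum equals $(D_*/d)^{2/K}$, so (5) gives (8). $\square$

### V.III The leading constants are optimal

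Let $q$ be a bounded, nonincreasing, compactly supported probability density on $[0,\infty)$ with $\int u^{2/K}q<K/(K+2)$. Let $p_\alpha$ be its mass on $[(\alpha-1)/\mathcal N_0,\alpha/\mathcal N_0]$. By the identity in (21), $D_*/\mathcal N_0$ tends to a number below 1 in the large-task limit.

For every $\varepsilon>0$ there is a constant $c_\varepsilon$ with $(n+1)^{1+2/K}\le(1+\varepsilon)n^{1+2/K}+c_\varepsilon$ for all $n$. The left side of (6) is thus at most $(1+\varepsilon)D_*^{2/K}+c_\varepsilon$. So (6) eventually holds, and centered activity realizes $p$. Jensen's inequality on each interval gives

$$D\ge\frac{\mathcal N_0}{\int q^2},\qquad D_{\rm ent}\ge\mathcal N_0\exp\Big(-\int q\log q\Big).$$

*Participation ratio.* Suppose $M/\mathcal N\to m$. Take the density $q_*$ of Sec. V.II with $(M,\mathcal N)$ replaced by $(m,1)$, and shrink it horizontally by a factor $1-\varepsilon$. The resulting spectra eventually have rank at most $M$. Letting $\varepsilon\to0$ shows that (7) is attained. For $m=\infty$, the ratio $D/\operatorname{Vol}(\Omega)$ approaches

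$$\tfrac12\Big(\frac{K+4}{K+2}\Big)^{1+K/2}\kappa_K=C_K.$$

Since $W_a(\Omega)/\operatorname{Vol}(\Omega)\to1$ for every fixed $a$, the constant $C_K$ is optimal in (3). It is also optimal in (4): on a cube of side $L$, condition (S) gives $\sum_k\lambda_k^{-2}\le K$, and hence $\prod_k(L/\lambda_k+a)\le(L+a)^K$.

*Entropy.* The density proportional to $\exp(-\frac{K+2}2u^{2/K})$ satisfies

$$\int u^{2/K}q=\frac K{K+2},\qquad\exp\Big(-\int q\log q\Big)=\frac{(e/\pi)^{K/2}}{\kappa_K}.$$

Its normalized truncations are admissible, and their entropies converge to its entropy. This completes the proof of Theorem 1.

*Unexplained variance.* Put $n=\lceil(K+2)d/2\rceil$. Give weight $w=(1-\varepsilon)(\mathcal N_0/n)^{2/K}$ to the flat spectrum of rank $n$, and weight $1-w$ to rank one. By the assumption on $d/\mathcal N$, eventually $w\le1$ and (6) holds. The unexplained variance is $w(1-d/n)$, and its ratio to the right side of (8) tends to $1-\varepsilon$. This completes the proof of Corollary 3. $\square$

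### V.IV The corrections and an assumption on sampling are needed

Let $\mu$ be uniform on the segment $[0,\pi/\sqrt{2K}]$ of the first axis, and let $x(t)=\cos(\sqrt{2K}\,t_1)$. This activity is centered, satisfies (S), and has $D=D_*=1$. As $K\to\infty$, Stirling's formula gives $C_K^{1/K}\to\sqrt{e/\pi}$ and $(\kappa_K\omega_K)^{1/K}\sim e\sqrt{2/K}$. So any $a$ for which (3) holds for all $K$ is at least $\sqrt{\pi/e}>1.07$. Likewise, any valid radius in $\mathcal N$ is at least $(1-o(1))\sqrt K/(e\sqrt2)$.

Next, let $K=1$ and fix a smooth $x$ that takes the values $\pm v_1,\dots,\pm v_M$ on $2M$ disjoint closed subintervals of $[0,1]$, where the $v_i$ are orthonormal. Let $\mu$ have a positive density on $[0,1]$ that gives mass $(1-\varepsilon)/(2M)$ to each subinterval. As $\varepsilon\to0$, we have $\mathbb Ex\to0$, $\mathbb E|x'|^2\to0$ and $D\to M$. Thus (S) gives no bound below $M$ for arbitrary sampling.

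## VI Dimensionality under a known autocorrelation

Put

$$\sigma=\frac{\hat f}{\operatorname{Vol}(\Omega)},\qquad b_\alpha=\frac{\big|\widehat{u_\alpha\sqrt\varrho}\big|^2}{\operatorname{Vol}(\Omega)},\qquad d\nu=\frac{\operatorname{Vol}(\Omega)}{(2\pi)^K}\,d\xi.$$

Then $\sigma=\sum_\alpha p_\alpha b_\alpha$. Bessel's inequality gives $\sum_\alpha b_\alpha\le1$, and Plancherel's theorem gives $\int b_\alpha\,d\nu=1$. The function $p\mapsto(p-\theta)_+^2$ is convex and vanishes at 0. By Jensen's inequality,

$$\int(\sigma-\theta)_+^2\,d\nu\le\sum_\alpha(p_\alpha-\theta)_+^2\le\sum_{\alpha=1}^M(p_\alpha-\theta)^2=\frac1D-2\theta+M\theta^2.$$

This is (9). Since $\int\sigma\,d\nu=1$ and $\int\sigma^2d\nu=1/\mathrm{NTC}_f$, the right side of (9) minus $1/\mathrm{NTC}_f$ equals

$$\int\big(\theta^2-(\theta-\sigma)_+^2\big)\,d\nu-M\theta^2\ \ge\ \theta^2\big(\nu\{\sigma\ge\theta\}-M\big).$$

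The function $\sigma$ is real analytic and not identically zero, so it is positive almost everywhere. Hence the last expression is positive for small $\theta>0$. This proves Proposition 4. $\square$

For (10), the limiting transform is $\hat f=\pi e^{-|\xi|^2/4}$, and $\mathrm{NTC}_f/\operatorname{Vol}(\Omega)\to2/\pi$. Take $\theta=\pi h/\operatorname{Vol}(\Omega)$ with $0<h\le1$. Multiplied by $\mathrm{NTC}_f$, the right side of (9) converges to $1+h^2(3-4m-2\log h)$. The choice $h=e^{1-2m}$ gives $1+e^{2-4m}$.
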